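\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper, margin=1.25in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{sectsty}
\sectionfont{\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont}

\newtheorem{lemma}{{\sc Lemma}}[section]
\newtheorem{cor}{{\sc Corollary}}[section]
\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{defn}{{\sc Definition}}[section]
\newtheorem{example}{{\sc Example}}[section]
\newenvironment{proof}{\noindent {\sl Proof\/}:\enspace}
{\hfill $\blacksquare$ \vspace{12pt}}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rc}{\mathcal{R}^{cms}}

\begin{document}

\title{\bf Strategy-proof Mechanisms with Finite or Countable Range on Rich Single-crossing Domains: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A seller faces one buyer whose preference over payments and winning probabilities belongs to a rich single-crossing domain of continuous and monotone preferences. \citet{Ga} showed that a mechanism with finite range is strategy-proof if and only if it is monotone and its indirect preference correspondence is continuous. We give a short, self-contained proof. Sufficiency follows from one bisection: under the two axioms, a profitable misreport would force the range to be uncountable. The characterization therefore holds for every countable range, with no condition on its limit points. We also give a short proof that, on a closed interval of preferences, an optimal mechanism with at most a given number of bundles exists if the highest preference has finite willingness to pay. An example shows that this condition cannot be dropped.
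\end{abstract}

\section{\bf Introduction}

A seller offers an object to a single buyer. An outcome is a bundle $(t,q)$, made up of a payment $t$ and a probability $q$ of receiving the object. The buyer's preference over bundles is continuous and monotone, and it need not be quasilinear. It is drawn from a rich single-crossing domain. This means that whenever one bundle exceeds another in both coordinates, exactly one preference in the domain is indifferent between the two. A mechanism assigns a bundle to each reported preference, and it is strategy-proof if a false report never helps the buyer.

The main result of \citet[Theorems 3.1 and 3.2]{Ga} characterizes the strategy-proof mechanisms with finite range on such a domain by two axioms. One is monotonicity of the mechanism. The other is continuity of its indirect preference correspondence, which says that wherever the mechanism jumps, the preference at the jump is indifferent to it. The substantial direction is sufficiency. Goswami takes two adjacent bundles of the range and locates the boundary between the preferences that receive them. He proves the incentive constraints for this pair, and then indifference at the boundary. Finally he orders the boundaries and chains the adjacent constraints together.

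Our proof has none of these steps. Fix the true preference, and follow its payoff as the report moves away from the truth. By the two axioms and single-crossing, this payoff can only jump down. If it ever rises above the truthful payoff, it must therefore pass through every value in between, which a finite range does not allow. A single bisection makes this precise.

The argument never refers to adjacent bundles, so it applies unchanged to every countable range (Theorem \ref{thm:suff}). It needs one lemma on the order of the domain. We prove that lemma from the definitions, and we use no result of \citet{Ga} or of the work on which it relies.

Section \ref{sec:pre} contains the definitions and the lemma. Section \ref{sec:sp} gives the characterization. It also treats optimal mechanisms on closed intervals of preferences with finite willingness to pay. Section \ref{sec:con} concludes. The proof of sufficiency is in the text, and the other proofs are in two short appendices.

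\subsection{\bf Related Literature}

The model, the axioms and the theorem for finite ranges are due to \citet{Ga,Gb}, and these two papers contain the only earlier proofs that we know. \citet{Gb} extends sufficiency to countable ranges that are closed and have finitely many limit points. Theorem \ref{thm:suff} removes both restrictions. For the fact that the domain is linearly ordered, both papers appeal to \citet{G15}. The content of our Lemma \ref{lemma:order} is thus known; see \citet[Theorem A.1 and Lemma 3.2]{Ga}. We obtain all of it from one parametrization.

\citet{Carroll} studies in general when local incentive constraints imply global ones. \citet{KMS} and \citet{TH} study incentive compatibility without quasilinearity. In smooth single-crossing models it is classical to verify incentive compatibility by showing that the payoff falls as the report moves away from the truth; see \citet{GL}. We follow that plan without derivatives.

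The tools that replace derivatives are also old. Bisection is the familiar way to prove Bolzano's intermediate value theorem. Versions of that theorem for functions that jump in only one direction appear in \citet{Tarski} and \citet{MR}. Choosing a level that avoids a small set of values is the device behind Zygmund's monotonicity lemma; see \citet{Saks}. Our contribution is to observe that Goswami's axioms are what this argument requires. For optimal mechanisms we use a standard pointwise compactness argument. \citet{Athey} uses Helly's theorem in a similar way for monotone strategies, and \citet{HN} use pointwise compactness for quasilinear buyers of several goods.

\section{\bf Preliminaries}
\label{sec:pre}

The definitions are those of \citet{Ga}. The set of bundles is $\Z=[0,\infty[\,\times[0,1]$. For $x=(t,q)$ and $y=(t',q')$ we write $x<y$ if $t<t'$ and $q<q'$, and $x\leq y$ if $x<y$ or $x=y$. Two bundles are {\bf diagonal} if $x<y$ or $y<x$. For a preference $R$, we write $x\,R\,y$ if $x$ is at least as good as $y$, and $x\,I_R\,y$ if they are indifferent.

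\begin{defn}[CM Preference]\rm
A complete and transitive relation on $\Z$ is {\bf CM} if its upper and lower contour sets are closed, and lowering $t$ or raising $q$, with the other coordinate fixed, gives a strictly better bundle.
\end{defn}

\noindent Every CM preference $R$ has a continuous utility function $u_R$; Appendix 1 recalls the construction. Nothing is required of the way $u_R$ depends on $R$.

If two distinct bundles are not diagonal, one of them has a weakly lower payment and a weakly higher probability. Hence
\begin{equation}\label{eq:dom}
\text{\parbox{0.82\textwidth}{all CM preferences rank two distinct non-diagonal bundles strictly, and in the same way.}}
\end{equation}
In particular, indifferent bundles are equal or diagonal.

\begin{defn}[Rich Single-crossing Domain]\rm
A set of CM preferences is {\bf single-crossing} if no two of its members are indifferent between the same two distinct bundles. It is {\bf rich} if, whenever $x<y$, some member is indifferent between $x$ and $y$. We fix a rich single-crossing domain $\Rc$.
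\end{defn}

\begin{defn}[Order]\rm\label{defn:order}
For distinct $R,S\in\Rc$, we write $R\prec S$ if $x\,S\,y$ implies $x\,R\,y$ for all bundles $x<y$. We write $R\precsim S$ if $R\prec S$ or $R=S$.
\end{defn}

\noindent In Goswami's terminology, $R\prec S$ means that $S$ cuts $R$ from above.

\begin{lemma}\rm\label{lemma:order}
$(i)$ $(\Rc,\prec)$ is order isomorphic to the real interval $]-1,1[$.

\noindent $(ii)$ Let $x<y$, and let $T$ be the member of $\Rc$ with $x\,I_T\,y$. For every $R\in\Rc$,
\[
x\,R\,y\iff R\precsim T,\qquad\qquad y\,R\,x\iff T\precsim R.
\]
\end{lemma}

\begin{proof} See Appendix 1.
\end{proof}

\noindent We identify $\Rc$ with $]-1,1[$. The order topology is then the usual one, and we can speak of midpoints.

\section{\bf Strategy-proof Mechanisms in $\Rc$}
\label{sec:sp}

Throughout, $J$ is an interval of $\Rc$, such as the whole domain or a closed interval $[\underline R,\overline R]$. A {\bf mechanism} is a map $F=(t,q):J\to\Z$, and $Rn(F)$ is its range.

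\begin{defn}\rm
A mechanism $F$ is {\bf strategy-proof} if $F(R)\,R\,F(S)$ for all $R,S\in J$. It is {\bf monotone} if $R\prec S$ implies $F(R)\leq F(S)$.\footnote{\citet{Ga} prints this as an equivalence. The implication is what is meant, since the reverse implication already fails for $R=S$.}
\end{defn}

\begin{defn}\rm
The {\bf indirect preference correspondence} of $F$ is $V^F(R)=\{z\in\Z\mid z\,I_R\,F(R)\}$. It is {\bf continuous} if, for every weakly increasing or weakly decreasing sequence $R_n$ in $J$ with limit $R\in J$, the bundles $F(R_n)$ converge to a point of $V^F(R)$.
\end{defn}

\noindent The two axioms are necessary whatever the range.

\begin{theorem}\rm\label{thm:nec}
If $F:J\to\Z$ is strategy-proof, then $F$ is monotone and $V^F$ is continuous.
\end{theorem}

\begin{proof} See Appendix 2.
\end{proof}

\subsection{\bf Sufficiency when $Rn(F)$ is Finite or Countable}

\begin{theorem}\rm\label{thm:suff}
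If $F:J\to\Z$ is monotone, $V^F$ is continuous, and $Rn(F)$ is finite or countably infinite, then $F$ is strategy-proof.
\end{theorem}

\begin{proof}
Fix the true preference $R\in J$, and let $g(S)=u_R(F(S))$ be its payoff from the report $S$. Suppose that $g(S)>g(R)$ for some $S\in J$. Since $g$ takes only countably many values, there is a number $c$ with $g(R)<c<g(S)$ that is not a value of $g$.

Start from $A_0=R$ and $B_0=S$ and bisect. The midpoint replaces $A_n$ if its payoff is below $c$, and it replaces $B_n$ otherwise. This gives two monotone sequences that converge from opposite sides to some $T$ weakly between $R$ and $S$, with
\[
g(A_n)<c<g(B_n)\qquad\text{for all } n.
\]
By continuity of $V^F$, the limits $a=\lim F(A_n)$ and $b=\lim F(B_n)$ exist, and $T$ is indifferent among $a$, $F(T)$ and $b$. Any two of these three bundles are thus equal or diagonal, and monotonicity of $F$ gives their order:
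\[
\begin{array}{lll}
\text{if } R\prec S, & \text{then } a\leq F(T)\leq b & \text{and } R\precsim T;\\[2pt]
\text{if } S\prec R, & \text{then } b\leq F(T)\leq a & \text{and } T\precsim R.
\end{array}
\]
In both cases Lemma \ref{lemma:order}$(ii)$ yields $a\,R\,F(T)\,R\,b$. Since $u_R$ is continuous,
\[
c\;\geq\;u_R(a)\;\geq\;g(T)\;\geq\;u_R(b)\;\geq\;c.
\]
So $g(T)=c$, contrary to the choice of $c$.
\end{proof}

\noindent For finite ranges, Theorems \ref{thm:nec} and \ref{thm:suff} are Goswami's characterization. Some restriction on the range is needed, as Example 3.3 of \citet{Ga} shows.

\begin{example}\rm ({\bf A continuum of bundles})
Take the preferences $\theta q-t$ with $\theta\in[1,2]$, and let $F(\theta)=(\frac{\theta-1}{3},\theta-1)$. Both axioms hold. However, the buyer with $\theta=1$ gets $0$ from the truth and $\frac23$ from reporting $2$. $\square$
\end{example}

\noindent Goswami's proof also describes the mechanism in terms of its range. This description follows at once from strategy-proofness.

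\begin{cor}\rm\label{cor:rule}
Let $F:J\to\Z$ satisfy the two axioms and have range $x_1<\dots<x_m$. For $1\leq k<m$, let $T_k$ be the preference that is indifferent between $x_k$ and $x_{k+1}$. Then $T_1\precsim\dots\precsim T_{m-1}$, and $F(R)=x_k$ for every $R\in J$ with $T_{k-1}\prec R\prec T_k$. Conditions involving $T_0$ or $T_m$ are omitted.
\end{cor}

\begin{proof} See Appendix 2.
\end{proof}

\subsection{\bf Optimal Mechanisms when Willingness to Pay is Finite}

Let $J=[\underline R,\overline R]$, and let $\mu$ be a Borel probability measure on $J$. A mechanism is {\bf individually rational} if $F(R)\,R\,(0,0)$ for all $R\in J$. For an integer $l\geq1$, let $\mathcal F_l$ be the set of strategy-proof and individually rational mechanisms with at most $l$ bundles in their range. Let $\mathcal F_\infty$ be the corresponding set with no restriction on the range. By Theorem \ref{thm:nec} the payment rule of any such mechanism is monotone, so the expected revenue $E[F]=\int_J t\,d\mu$ is well defined.

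\begin{theorem}\rm\label{thm:opt}
Suppose that $(0,0)\,\overline R\,(\bar t,1)$ for some payment $\bar t$. Then $E$ attains its maximum on $\mathcal F_l$ for each $l\in\{1,2,\dots,\infty\}$.
\end{theorem}

\begin{proof} See Appendix 2.
\end{proof}

\noindent For finite $l$ and an atomless $\mu$ with full support, this is Theorem 3.3 of \citet{Ga}. The payment $\bar t$ is not mentioned in the statement there, but the proof takes its existence for granted. Richness does not provide such a payment, and without it the conclusion can fail.

\begin{example}\rm ({\bf Infinite willingness to pay})
Take the CM preferences $\theta q+e^{-t}$ with $\theta>0$. Bundles $(t,q)<(t',q')$ are indifferent exactly when $\theta=(e^{-t}-e^{-t'})/(q'-q)$, so the domain is rich and single-crossing. On the interval $\theta\in[1,2]$, the constant mechanism $(t,1)$ is strategy-proof and individually rational for every $t$, because $\theta+e^{-t}>1$. Thus revenue is unbounded on every $\mathcal F_l$, whatever $\mu$ is. $\square$
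\end{example}

\section{\bf Concluding Remarks}
\label{sec:con}

The size of the range enters the proof of Theorem \ref{thm:suff} only through the choice of $c$. The two axioms therefore imply strategy-proofness whenever none of the sets $u_R(Rn(F))$, $R\in J$, contains a nondegenerate interval. With several buyers, strategy-proofness is a condition on each buyer's bundle for fixed reports of the others. So the characterization applies buyer by buyer, provided that each buyer can obtain only countably many bundles for any fixed reports of the others.

\section*{\bf Appendix 1}

\noindent{\bf Continuous utility:} This is the usual construction, which goes back to \citet{Wold}. Let $e(c)=(-c,0)$ for $c\leq0$ and $e(c)=(0,c)$ for $0\leq c\leq1$. A CM preference $R$ increases strictly along $e$, and every $z=(t,q)$ satisfies $e(q)\,R\,z\,R\,e(-t)$. Since contour sets are closed and $[-t,q]$ is connected, $z\,I_R\,e(c)$ for exactly one $c$, which we call $u_R(z)$. This function represents $R$. It is continuous because $\{u_R\geq c\}$ and $\{u_R\leq c\}$ are the contour sets of $e(c)$.

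\medskip

\noindent{\bf Proof of Lemma \ref{lemma:order}:}
Given $x=(t,q)<y=(t',q')$, consider the rectangle with corners $x$ and $y$. Walk along its top edge and then down its right edge:
\[
w(s)=\begin{cases}
(t'+s(t'-t),\;q'), & -1\leq s\leq0,\\
(t',\;q'-s(q'-q)), & \phantom{-}0\leq s\leq1.
\end{cases}
\]
Every $R\in\Rc$ decreases strictly along $w$, ranks $w(-1)=(t,q')$ above $x$, and ranks $w(1)=(t',q)$ below $x$. So $x\,I_R\,w(s)$ for exactly one $s=s_R(x,y)$, and this number lies in $]-1,1[$. Since $w(0)=y$,
\begin{equation}\label{eq:sign}
x\,R\,y\iff s_R(x,y)\leq0,\qquad\qquad y\,R\,x\iff s_R(x,y)\geq0.
\end{equation}
We have $x<w(s)$ whenever $|s|<1$. Hence the map $R\mapsto s_R(x,y)$ is onto $]-1,1[$ by richness, and one-to-one by single-crossing.

For fixed $R$, the function $s_R$ is continuous on the convex set $D=\{(x,y)\mid x<y\}$. Indeed, if $(x_n,y_n)\to(x,y)$ in $D$, every limit point $s$ of the bounded sequence $s_R(x_n,y_n)$ solves $u_R(w(s))=u_R(x)$, and so equals $s_R(x,y)$. For $R\neq S$, the continuous function $s_S-s_R$ never vanishes on $D$, so it has constant sign. All the bijections $R\mapsto s_R(x,y)$ therefore induce the same linear order $\lhd$ on $\Rc$. This order satisfies $(i)$. It satisfies $(ii)$ by \eqref{eq:sign}, because $s_T(x,y)=0$.

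It remains to see that $\lhd$ is $\prec$. Let $R\lhd S$. Then $R\prec S$ by \eqref{eq:sign} and Definition \ref{defn:order}. The first paragraph provides diagonal bundles that are indifferent under $R$; call them $x<y$. For these, $s_S(x,y)>s_R(x,y)=0$. So $x\,R\,y$ holds and $x\,S\,y$ fails, which rules out $S\prec R$. As $\lhd$ is linear, the two orders coincide. \hfill$\blacksquare$

\section*{\bf Appendix 2}

\noindent{\bf Proof of Theorem \ref{thm:nec}:}
Let $R\prec S$, and suppose that $x=F(R)$ and $y=F(S)$ differ. Strategy-proofness gives $x\,R\,y$ and $y\,S\,x$, so the two bundles are diagonal by \eqref{eq:dom}. If $y<x$, Lemma \ref{lemma:order}$(ii)$ gives $S\precsim T\precsim R$ for the preference $T$ that is indifferent between them, which is impossible. Hence $x<y$, and $F$ is monotone.

Now let $R_n\downarrow R$ in $J$, and put $x=F(R)$. Both coordinates of $F(R_n)$ are monotone and bounded, so $F(R_n)$ converges to some $z\in\Z$. From $x\,R\,F(R_n)$ we get $x\,R\,z$. For the converse, take any $S\in\Rc$ with $R\prec S$. We have $x\leq F(R_n)$ and $F(R_n)\,R_n\,x$. Once $R_n\prec S$, Lemma \ref{lemma:order}$(ii)$ gives $F(R_n)\,S\,x$, and so $z\,S\,x$. By \eqref{eq:dom} and Lemma \ref{lemma:order}$(ii)$, the set $\{S\in\Rc\mid z\,S\,x\}$ is empty, all of $\Rc$, or a closed half-line. It contains every $S$ above $R$, so it contains $R$. Thus $z\,I_R\,x$. If $R_n\uparrow R$, then $F(R_n)\leq x$, and the same argument applies with $S\prec R$. \hfill$\blacksquare$

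\medskip

\noindent{\bf Proof of Corollary \ref{cor:rule}:}
By Theorem \ref{thm:suff} and Lemma \ref{lemma:order}$(ii)$, $F(R)=x_j$ implies $T_{j-1}\precsim R\precsim T_j$. Every $x_j$ is attained, so the $T_j$ are weakly increasing. If $T_{k-1}\prec R\prec T_k$, the same implication then excludes every $j\neq k$. \hfill$\blacksquare$

\medskip

\noindent{\bf Proof of Theorem \ref{thm:opt}:}
The set $\mathcal F_l$ contains the constant mechanism $(0,0)$. Each $F\in\mathcal F_l$ satisfies $F(\overline R)\,\overline R\,(0,0)\,\overline R\,(\bar t,1)$, so $t(\overline R)\leq\bar t$. By Theorem \ref{thm:nec}, both coordinates of $F$ are nondecreasing, and so $F$ takes values in $[0,\bar t\,]\times[0,1]$.

Helly's selection theorem states that a uniformly bounded sequence of nondecreasing real functions on a real interval has a subsequence that converges at every point \citep[Chapter 7, Exercise 13]{Rudin}. Applying it to each coordinate, we get $F_n\in\mathcal F_l$ that converge pointwise to some $F$, with $E[F_n]\to\sup_{\mathcal F_l}E$. For fixed $R$ and $S$, the inequalities $u_R(F_n(R))\geq u_R(F_n(S))$ and $u_R(F_n(R))\geq u_R(0,0)$ pass to the limit. If $l$ is finite and $F$ took distinct values at $l+1$ preferences, so would $F_n$ for large $n$. Hence $F\in\mathcal F_l$, and $E[F]=\lim E[F_n]$ by bounded convergence. \hfill$\blacksquare$

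\end{document}
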